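# TRANSFORMERS PROVABLY INTERNALIZE ANY CHAIN-OF-THOUGHT PROGRAM, GIVEN A LARGE LEARNING RATE OR NUMBERED STEPS

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepwise internalization deletes chain-of-thought (CoT) tokens one at a time until a model can answer without them. Its training guarantees have so far concerned parity. We prove that the method is universal in a simplified multi-head softmax transformer whose unused heads rest on an attention sink. Plain gradient descent (GD) internalizes every chain of operations from a fixed library, including the evaluation trace of any Boolean circuit, under any input distribution. It uses two updates per token, polynomially many samples, and no more layers than the circuit has depth. Every deleted token reappears exactly in a hidden state. The learning rate in this result is large, and this matters. At small learning rates, one chain of length $k$ takes time $k^{\Omega(\log k)}$ to fit stage by stage, for any number of heads and any sink scores that favor the sink. Attaching the step number to each token removes the obstruction: every numbered chain is internalized in polynomial training time at arbitrarily small learning rates.

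## 1 Introduction

Deng et al. (2024) train a model on full reasoning traces and then delete the traces from the left, one token at a time. When this works, the model keeps the benefit of intermediate supervision without paying for it at inference. The central theoretical question is which computations gradient descent can absorb in this way.

For explicit CoT, intermediate supervision is known to make every efficient computation learnable (Wies et al., 2023; Malach, 2024). For stepwise internalization, the guarantees we know of cover parity (Huang et al., 2026; Tsilivis et al., 2026; Anonymous, 2026). A prefix-parity chain lacks most of the difficulties of general reasoning. Its steps commute, no step undoes another, and no step refers back to a token deleted long ago.

Our starting point is the mechanism found by Anonymous (2026). In their model, idle heads attend to a sink that acts as the identity. Each deletion starts a race among these heads, and the winner takes over the missing step. Their proof uses a small learning rate and a stopping rule that keeps old and idle heads in a fine balance. We ask whether head recruitment can carry an arbitrary computation. The answer depends on the learning rate and on how the chain is written.

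We make three contributions.

- **Universality.** With linearly increasing sink scores and one large learning rate, GD internalizes every chain (Theorem 1). All logits train throughout, on a fixed schedule and without rounding. A depth-$D$ circuit needs $D$ layers, and all of $\mathsf{NC}^1$ needs one (Corollary 2).
- **An obstruction at small learning rates.** Some chain requires superpolynomial time from every schedule that fits its stages (Theorem 2). Large-rate GD fits the same chain in $2k$ updates.
- **A remedy in the data.** If tokens carry their step numbers, universality holds at small learning rates too (Theorem 3), with optimal sample complexity (Corollary 3).

## 2 Related work

**CoT internalization.** Table 1 lists the closest results. From Anonymous (2026) we take attention tables with fixed sink scores, the product link, the decoupling of output rows, and sink-to-key odds as a coordinate. Our hidden slots resemble the padded positions of Huang et al. (2026). Wang et al. (2025) prove that a curriculum teaches transformers a permutation-composition task. Zhou & Lu (2026) construct looped transformers that simulate CoT, whereas our concern is whether training finds the weights.

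Table 1: Training guarantees for stepwise internalization.

| | Huang et al. (2026) | Tsilivis et al. (2026) | Anonymous (2026) | This paper |
|---|---|---|---|---|
| Target | parity | parity | parity | any circuit |
| Layers | $\log_2 k$ | 1 | 1 | depth of the chain |
| Added to GD | rounding after updates | rounding after stages | attention-based stopping rule | nothing |

**Learning programs.** Softmax mixtures of instructions appear in differentiable interpreters, where GD often meets bad stationary points (Gaunt et al., 2016). Parallel prefix products of transitions underlie the shortcuts of Liu et al. (2023). Abbe & Sandon (2020) obtain universality by building a learning algorithm into the network. Our network contains only the operations of the task.

**Training dynamics.** Large updates are used by Kim & Suzuki (2025) to learn parity, and they accelerate logistic regression (Wu et al., 2024). Softmax saturation can make small-step policy gradient extremely slow (Mei et al., 2020; Li et al., 2021). Our lower bound shares with Li et al. the idea of chaining gadgets so that delays compound.

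## 3 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and use natural logarithms. The one-hot row vector of a token $\sigma$ is $e_\sigma$. The letter $C$ denotes a sufficiently large absolute constant.

### 3.1 Task settings

Fix a finite alphabet $\Sigma$, a start token $z_0$, and a library $\mathcal O$ of operations $o:\Sigma\times\Sigma\to\Sigma$. On input $x\in\Sigma^d$, a *chain* of length $k$ produces

$$z_s=o_s(z_{s-1},y_s),\qquad s\in[k].$$

Here $o_s\in\mathcal O$, and $y_s$ is a fixed choice among $x_1,\dots,x_d,z_0,\dots,z_{s-1}$. The answer is $z_k$. The learner knows neither the operations $o_s$ nor the addresses $y_s$.

**Depth.** A chain has *depth at most $D$* if there are integers $1=\lambda_0\le\lambda_1\le\dots\le\lambda_k\le D$ such that $\lambda_j<\lambda_s$ whenever $y_s=z_j$. Chains that cite only inputs have depth one. These include parity and oblivious branching programs.

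**Batches.** An *instruction for step $s$* is either a pair $(o,y)$ of the form above or the instruction to do nothing. It is *correct at $x$* if it turns $z_{s-1}(x)$ into $z_s(x)$. A batch $S\subseteq\mathcal X$ *represents* $\mathcal X$ if every instruction that is correct on all of $S$ is correct on all of $\mathcal X$. Every batch represents itself.

**Curriculum.** In stage $s\in[k]$ the tokens $z_1,\dots,z_{s-1}$ have been deleted, so the first output row must predict $z_s$ from $x$. As in Anonymous (2026), later rows are teacher-forced and have their own parameters. They do not influence the first row, and we omit them.

### 3.2 Model

**Softmax attention.** The model has $H$ heads, shared across $L$ layers, and hidden slots $0,\dots,H$. Head $h$ has a sink key, indexed by $0$, and a key $(o,x_i)$ for each operation and input position. If $L\ge2$, it also has a key $(o,j)$ for each operation and slot $0\le j<h$. A head thus has at most $N=|\mathcal O|(d+H)$ non-sink keys. Its attention probabilities are

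$$p_{h0}\propto e^{b_h},\qquad p_{ha}\propto e^{w_{ha}}\quad(a\ne0).$$

The sink scores $b_h$ are fixed and the logits $w_{ha}$ are trained.

Let $M_{o,\sigma}$ be the $0/1$ transition matrix of $z\mapsto o(z,\sigma)$, and let $v_j^{\ell}\in\mathbb R^\Sigma$ be the content of slot $j$ after layer $\ell$, with $v_j^0=0$. The values in layer $\ell$ are

$$V^\ell_0=I,\qquad V^\ell_{(o,x_i)}=M_{o,x_i},\qquad V^\ell_{(o,j)}=\sum_\sigma v_j^{\ell-1}(\sigma)M_{o,\sigma}.$$

**Feedforward link.** A fixed link multiplies the head outputs in order and writes the prefixes to the slots:

$$U_h^\ell=\sum_ap_{ha}V_a^\ell,\qquad u_h^\ell=e_{z_0}U_1^\ell\cdots U_h^\ell,\qquad v_h^\ell=\psi(u_h^\ell).$$

The prefixes take $O(\log H)$ parallel rounds of matrix multiplication. The activation is

$$\psi(u)_\sigma=\phi(u_\sigma)\prod_{\sigma'\ne\sigma}\bigl(1-\phi(u_{\sigma'})\bigr),$$

where $\phi$ is a $C^1$ ramp that equals $0$ up to $\theta=(2N)^{-H}/4$, equals $1$ from $2\theta$ on, and satisfies $0\le\phi'\le2/\theta$. It keeps a slot empty until its content can be computed. Slots are sub-probability vectors, so all values are substochastic matrices.

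The model gives the stage-$s$ target probability $P_s(x)=u_H^L(z_s(x))$. For $L=1$ the activation plays no role. For parity, the model is then the predictor $\hat y$ of Anonymous (2026), with $P_s=(1+z_s\hat y)/2$.

**Training objective.** We use the cross-entropy $\mathcal L_s=-|S|^{-1}\sum_{x\in S}\log P_s(x)$.

> **Algorithm 1 (Stepwise internalization).** For $s=1,\dots,k$, repeat $T_s$ times: take a batch $S$ and set $w\leftarrow w-\eta\nabla\mathcal L_s$.

Write $T=\sum_sT_s$. We call $\eta T$ the *training time*.

## 4 Main results

### 4.1 Internalization

We use the *staircase initialization*, which does not depend on the chain:

$$w_{ha}=0,\qquad b_h=hB.\tag{1}$$

**Theorem 1 (Universal internalization).** *Take any chain of length $k\le H$ and depth at most $L$. Run Algorithm 1 from (1), with any $T_s\ge2$ and any batches of size at most $n$ that represent a set $\mathcal X$. Suppose that*

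$$B\ge C\bigl(LH\log N+\log(nT)\bigr),\qquad 6nNHB\le\eta\le e^{B/4}.$$

*Then at the end of every stage $s$,*

$$P_s(x)\ge1-e^{-B/2}\qquad\text{for all }x\in\mathcal X.$$

*Moreover, for each $j\le s$ there is a slot $h$ with $v_h^L=e_{z_j(x)}$ for all $x\in\mathcal X$.*

Both $B$ and $\eta$ can be polynomial. The chain may reuse inputs, undo earlier steps, or admit several equally good explanations. Deleted tokens stay in their slots even while the loss no longer depends on them.

**Corollary 1 (Any input distribution).** *Draw $n\ge(k(N+1)+\log(1/\delta))/\varepsilon$ independent inputs from any distribution, and use them in every update. With probability at least $1-\delta$, Theorem 1 applies with a set $\mathcal X$ of probability at least $1-\varepsilon$.*

*Proof.* Let $\mathcal X$ consist of the inputs at which every instruction that is correct on the sample is correct. The sample represents $\mathcal X$. There are at most $k(N+1)$ instructions, so $\mathcal X$ is one of at most $2^{k(N+1)}$ fixed sets. A fixed set of probability below $1-\varepsilon$ contains the sample with probability at most $e^{-\varepsilon n}$. Take a union bound. □

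Fresh minibatches are also covered if every instruction that can fail does so with probability at least $\gamma$. By a union bound, $T$ batches of size at least $\gamma^{-1}\log(Tk(N+1)/\delta)$ then all represent the entire support with probability $1-\delta$.

**Corollary 2 (Circuits and end-to-end hardness).**

*(a) Every fan-in-two Boolean circuit with $m$ gates and depth $D$ has a chain that is internalized, under any input distribution, with $2m$ heads, $D$ layers and $4m$ updates.*

*(b) Every $\mathsf{NC}^1$ function has a polynomial-length chain over five tokens that is internalized with one layer. Under the decisional Diffie–Hellman assumption, no polynomial-time algorithm learns these functions from final answers on uniform inputs.*

*Proof.* (a) Let $\mathcal O$ contain all sixteen Boolean operations. List the gates that feed the output in order of depth, ending with the output gate. Spend two steps on each gate: load one operand, then combine it with the other. Giving both steps the depth of the gate as their level shows that the chain has depth at most $D$.

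(b) Barrington (1989) gives every $\mathsf{NC}^1$ function a width-five permutation branching program of polynomial length. This is a depth-one chain whose last token encodes the output bit. Under the stated assumption, $\mathsf{NC}^1$ contains pseudorandom functions (Naor & Reingold, 2004), and a learner would distinguish them from random functions. □

### 4.2 Small learning rates

Anonymous (2026) uses zero initial logits, polynomial sink odds, an inverse-polynomial learning rate, and stages that last until they are learned. Under cross-entropy, no choice of sink scores favoring the sink makes that recipe efficient for all chains once the rate is small.

**Theorem 2 (Small-rate obstruction).** *Let $R\ge3$ and $k=4^R-1$. There are a depth-one chain of length $k$, with $d=1$ and $|\mathcal O|\le2k$, and a training set of size $1+k(R+1)$, with the following property. Take $L=1$, any $H\ge k$, zero initial logits, any sink scores $b_h\ge2\log k$, and*

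$$\eta\le\frac1{4kH(\max_hb_h+5k^2)}.$$

*If full-batch GD, under any schedule, ends every stage with $P_s\ge0.9$ on all training inputs, then*

$$\eta T\ge\frac12\left(\frac{k}{32(R+2)}\right)^{R-1}=k^{\Omega(\log k)}.$$

The staircase is one of the initializations covered. With the same model, data and initialization, a polynomially large learning rate therefore fits every stage in $2k$ updates, while a polynomially small one needs superpolynomial time.

From the staircase, even moderate rates fail, under every schedule and already on parity.

**Proposition 1 (Moderate rates).** *Let $L=1$, let the chain be the prefix parity of $k\ge2$ distinct bits of $x\in\{\pm1\}^d$, and let $\mathcal O$ contain only multiplication. Start from (1). If*

$$\eta+1+\log(1+\eta T)\le\frac{(k-1)B}{4d},$$

*then for any batches and any schedule, the final model has $\mathbb E_xP_k(x)\le\frac12+3Hde^{-kB}$ for uniform $x$.*

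For $k=\Omega(d)$, success thus needs either $\eta=\Omega(B)$ or training time $e^{\Omega(B)}$.

### 4.3 Numbered steps

The *numbered* version of a chain has tokens $(s,z_s)$. To model it, we add a counter to the state. The counter starts at zero, every non-sink value increments it, and the sink leaves it unchanged. Slot $h$ applies $\psi$ to the block of $u_h^\ell$ with counter $h$, and $P_s(x)=u_H^L(s,z_s(x))$.

Rank the non-sink keys of each head as $1,2,\dots$, with input keys first and slot keys in increasing slot order. We tilt the initial logits slightly:

$$w_{ha}=-\nu\,\mathrm{rank}(a),\qquad b_h=hB,\qquad\nu=\frac1{4nN^2}.\tag{2}$$

**Theorem 3 (Numbered chains).** *Take any numbered chain of length $k\le H$ and depth at most $L$, and let $0<\xi\le1/2$. Run Algorithm 1 from (2) on batches of size at most $n$ that represent $\mathcal X$. Let $B=256nN^3M$, where $M\ge C(LH\log N+\log(n/\xi))$. Take any $\eta>0$ and any schedule with*

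$$\eta T_s\ge64N^2H^2B/\xi\quad\text{for all }s,\qquad\eta T\le e^{M/2}.$$

*Then there are instructions $t_1,\dots,t_k$, given by non-sink keys and correct on $\mathcal X$, with the following property. At the end of each stage $s$, and at every input where $t_1,\dots,t_s$ are correct, $P_s\ge1-\xi$ and $v_j^L=e_{z_j}$ for all $j\le s$.*

For every $\eta\le1$, equal stage lengths meet these conditions with polynomial training time. The tilt serves only to break ties between correct keys. The chain of Theorem 2 has no such ties, so numbering alone repairs it.

**Corollary 3 (Sample complexity).** *Train the numbered model on one sample of $n\ge(k\log N+\log(1/\delta))/\varepsilon$ independent inputs from any distribution. With probability at least $1-\delta$, the conclusion of Theorem 3 holds on a $1-\varepsilon$ fraction of that distribution.*

*Proof.* Take $\mathcal X$ to be the sample. There are at most $N^k$ tuples $(t_1,\dots,t_k)$, and one that errs with probability above $\varepsilon$ survives the sample with probability at most $e^{-\varepsilon n}$. □

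This rate cannot be improved in general. Consider parity chains whose step $s$ picks one of $2^r$ coordinates in a block reserved for it. For $s\in[k]$ and $i\in[r]$, take the input that is $-1$ exactly on the coordinates of block $s$ whose index has $i$th bit one. These $kr$ inputs are shattered, and on them the answer determines the trace. A class of VC dimension $kr\ge2$ needs $\Omega(kr/\varepsilon)$ samples (Ehrenfeucht et al., 1989). This is $\Omega(k\log N/\varepsilon)$ when $H=k\le2^r$.

## 5 Proof overview

### 5.1 Gradient signal for the next step

Drawing one key from each head gives a random program. Apart from a term that passes through the slots, the gradient of $\log P_s$ in a logit is the posterior probability of its key, given that the program outputs the target, minus its prior probability. After a deletion, the posterior concentrates on the cheapest way to explain the new target. On the staircase this is to use the first idle head, provided the recruited heads are even more expensive to change. That head then receives a gradient of inverse-polynomial size, although its attention off the sink is exponentially small.

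### 5.2 Recruitment and persistence

The first large update removes the keys that fail on samples where the token changed. The second removes the remaining wrong keys, much as in the elimination algorithm of Valiant (1984). The updates overshoot: they leave the head with a margin higher than the whole staircase. Changing a recruited head is then never the cheapest explanation.

### 5.3 Why small updates are slow, and why numbers help

With small updates, the sink-to-key odds of a head add up all past evidence about that key. An idle head can thus acquire a preference for a decoy long before its own step arrives. We make this preference build quickly and fade slowly. A counting argument shows that some head with a long idle history must be used in each epoch, so the delays multiply.

A target numbered $s$ can only be explained by exactly $s$ heads leaving the sink. Old heads cannot absorb the error by returning to the sink, and overshoot becomes unnecessary.

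## 6 Conclusion

Head recruitment from an attention sink is a universal mechanism for internalizing CoT. It succeeds with a large learning rate or with numbered steps, and it can be superpolynomially slow with neither.

The model is stylized. Attention depends only on position, the values and link are fixed, the activation threshold is exponentially small, and traces are noiseless. As in Anonymous (2026), rows share no parameters, so the first row benefits from the sequence of targets and not from transfer between rows. Theorem 2 concerns schedules that fit each stage, and we do not know whether its bound can be made exponential.

## A Slots and gradients

Draw keys $J_h\sim p_h$ independently. By multilinearity,

$$u_h^\ell=\mathbb E_J\bigl[e_{z_0}V^\ell_{J_1}\cdots V^\ell_{J_h}\bigr].\tag{3}$$

Hence $P_s(x)=\mathbb E_JY(J)$, where $Y(J)\in[0,1]$ is the target coordinate of the full product in layer $L$. In the numbered model, $Y(J)=0$ unless exactly $s$ keys are non-sink. Define the posterior

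$$\pi_{ha}=\mathbb E\bigl[Y\mathbf 1\{J_h=a\}\bigr]/P_s.$$

Given nonempty sets $\mathcal V_1,\dots,\mathcal V_m$ of non-sink keys for heads $1,\dots,m$, define *ready times* recursively. Set $f_0=1$. Let $\mathrm{rd}(a)=1$ for an input key and $\mathrm{rd}(a)=f_j+1$ for a key on slot $j$. Set

$$f_h=\max\Bigl\{f_{h-1},\ \min_{a\in\mathcal V_h}\mathrm{rd}(a)\Bigr\}.$$

**Lemma 1 (Slot contents).** *Fix $x$ and tokens $\zeta_0=z_0,\zeta_1,\dots,\zeta_m$. Suppose that for each $h\le m$:*

1. *every key in $\mathcal V_h$ maps $\zeta_{h-1}$ to $\zeta_h$ when each slot $j$ is read as $\zeta_j$;*
2. *every key in $\mathcal V_h$ has probability at least $1/(2N)$;*
3. *the other keys have total probability less than $\theta/H$, where the sink is not counted in the numbered model.*

*Then for $j\le m$ and $0\le\ell\le L$, the slot $v_j^\ell$ equals $e_{\zeta_j}$ if $\ell\ge f_j$ and equals $0$ otherwise. Its derivative in every logit is zero.*

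*Proof.* We induct on $\ell$, the case $\ell=0$ being immediate. By the induction hypothesis, a key has its intended transition matrix in layer $\ell$ if $\mathrm{rd}(a)\le\ell$, and has value zero otherwise.

In (3), a sequence in $\mathcal V_1\times\dots\times\mathcal V_j$ therefore contributes $e_{\zeta_j}$ if all its keys are ready, and zero otherwise. A fully ready sequence exists exactly when $\ell\ge f_j$, and it has probability at least $(2N)^{-H}=4\theta$. The remaining sequences that affect slot $j$ have total probability below $\theta$.

So all coordinates passed to $\psi$ are below $\theta$, except that coordinate $\zeta_j$ exceeds $2\theta$ when $\ell\ge f_j$. At such a point, $\psi$ takes the stated value and has zero derivative. □

Put $K=H(4H/\theta)^L$, so that $\log K=O(LH\log N)$.

**Lemma 2 (Gradient formula).** *Let $\partial$ be the derivative in $w_{ha}$. Then*

$$\partial\log P_s=\pi_{ha}-p_{ha}+\mathbb E[\partial Y]/P_s,\qquad|\partial Y(J)|\le K.$$

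*Also, $\partial Y(J)=0$ if all slots read by $J$ have zero derivative. In particular, the last term vanishes when $L=1$.*

*Proof.* The identity follows from $\partial\log\Pr(J)=\mathbf 1\{J_h=a\}-p_{ha}$.

For the bound, view the numbers $\phi(u_\sigma)$ as probabilities of independent events. The derivative of $\psi$ in one of them has $\ell_1$ norm equal to the probability that at most one of the other events occurs. Hence $\psi$ is $(2/\theta)$-Lipschitz in $\ell_1$.

Let $K_\ell=\max_j\|\partial v_j^\ell\|_1$. The values are substochastic and $\sum_{a'}|\partial p_{ha'}|\le1$, so the product rule gives $K_\ell\le(2/\theta)(1+HK_{\ell-1})$. Since $K_0=0$, we get $K_\ell\le(4H/\theta)^\ell$. Finally, $|\partial Y|\le HK_{L-1}\le K$. □

Call a head *idle* if all its logits lie in $[-1,1]$. When $b_h=hB$, an idle head has off-sink probability at most $3Ne^{-hB}$.

## B Proof of the internalization guarantee

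### B.1 Active steps

Call step $s$ *active* if $z_s\ne z_{s-1}$ somewhere on $\mathcal X$. Let $s_1<s_2<\cdots$ be the active steps, put $s_0=0$, and write $\zeta_h=z_{s_h}$. On $\mathcal X$, each $z_i$ equals $\zeta_j$ for the largest $j$ with $s_j\le i$.

A non-sink key of head $h$ corresponds to an instruction for step $s_h$, with slot $j$ standing for $\zeta_j$. Recursively, let $\mathcal V_h$ consist of those keys that are correct on $\mathcal X$ and have $\mathrm{rd}(a)\le L$.

We claim that $\mathcal V_h\ne\varnothing$ and $f_h\le\lambda_{s_h}$. If the true instruction cites an input, its key has ready time one. Otherwise it cites some $z_i=\zeta_j$, and by induction the key on slot $j$ has ready time

$$f_j+1\le\lambda_{s_j}+1\le\lambda_i+1\le\lambda_{s_h}\le L.$$

Together with $f_{h-1}\le\lambda_{s_{h-1}}\le\lambda_{s_h}$, this proves the claim.

Set

$$\rho=e^{-(H+2)B},\qquad\kappa=100KHNe^{-B},\qquad\alpha=2\eta T\kappa.$$

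Since $\eta^3\le e^{3B/4}$ and $C$ is large,

$$\rho<\theta/H,\qquad100N\eta^2\alpha\le1/20.\tag{4}$$

Call head $h$ *settled* if each key in $\mathcal V_h$ has probability at least $1/(2N)$ and all other keys, including the sink, have total probability at most $\rho$.

### B.2 Reduction to one head

**Lemma 3 (Only one head moves).** *Suppose that heads $1,\dots,m$ are settled and that all heads after $g=m+1$ are idle. Fix $x\in\mathcal X$. For a key $a$ of head $g$, let $c_a=1$ if its layer-$L$ value maps $\zeta_m$ to the current target, and let $c_a=0$ otherwise. Put $A=\sum_ap_{ga}c_a$, including the sink, or $A=c_0$ if $m=H$.*

*If $A\ge e^{-gB}/6$, then $\partial\log P_s/\partial w_{ga}$ is within $\kappa$ of $p_{ga}(c_a/A-1)$. Every other partial derivative has magnitude at most $\kappa$.*

*Proof.* Let $E$ be the event that $J_h\in\mathcal V_h$ for $h\le m$ and $J_h=0$ for $h>g$. It is independent of $J_g$, and

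$$\beta:=\Pr(E^c)\le H\rho+3HNe^{-(g+1)B}\le4HNe^{-(g+1)B}.$$

On $E$, only slots $0,\dots,m$ are read. Lemma 1 then gives $Y=c_{J_g}$ and $\partial Y=0$. Thus $P_s\ge A/2$, and $E^c$ has posterior probability at most $\beta/P_s$.

Conditioned on $E$, the posterior law of $J_g$ is $p_{ga}c_a/A$. The other heads have their prior law conditioned on $E$, which is within $\beta$ of their prior law. By Lemma 2, the total error is at most $(K+2)\beta/P_s\le96KHNe^{-B}\le\kappa$. □

### B.3 Induction over the stages

*Proof of Theorem 1.* Call the first two updates of stage $s_g$ the *recruiting updates* of head $g$. We prove by induction on updates that:

- every update other than a head's own recruiting updates changes each of its logits by at most $2\eta\kappa$, and hence by at most $\alpha$ in total;
- a head is idle before its recruiting updates and settled after them.

**Non-recruiting updates.** Suppose $m$ heads have been recruited. The target is $\zeta_m$, so $c_0=1$ and $A\ge1/2$. Then $|p_{ga}(c_a/A-1)|\le p_{ga}\le\kappa$, and Lemma 3 gives the required bound.

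**First recruiting update.** The logits of head $g$ lie in $[-\alpha,\alpha]$. Call a sample *changed* if $\zeta_g\ne\zeta_{g-1}$ there. The batch contains a changed sample, because it represents $\mathcal X$ and doing nothing is not correct on $\mathcal X$.

On an unchanged sample, $A\ge1/2$ and the derivatives of head $g$ are at most $2\kappa$, as above. On a changed sample, $c_0=0$, and any key of $\mathcal V_g$ shows that $A\ge e^{-gB}/6$. Lemma 3 therefore applies to all samples. On a changed sample,

$$\frac{p_{ga}c_a}{A}=\frac{c_ae^{w_{ga}}}{\sum_{a'\ne0}c_{a'}e^{w_{ga'}}}$$

is within $3\alpha$ of $c_a/\sum_{a'}c_{a'}$. Since $2\kappa\le\alpha$, the new logit $w_{ga}$ is within $\alpha_1=5\eta\alpha$ of $\eta\Gamma_a$, where

$$\Gamma_a=\frac1{|S|}\sum_{x\in S\text{ changed}}\frac{c_a(x)}{\sum_{a'}c_{a'}(x)}.$$

Let $\mathcal A\supseteq\mathcal V_g$ be the set of keys with $c_a=1$ on all changed samples. On $\mathcal A$, the numbers $\Gamma_a$ share a value $\Gamma^*\ge1/(nN)$. Off $\mathcal A$, they are at most $\Gamma^*-1/(nN)$. So the logits in $\mathcal A$ exceed all other scores of the head, including its sink score, by at least

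$$\eta/(nN)-HB-1\ge5HB-1.\tag{5}$$

The probability outside $\mathcal A$ is then at most $(N+1)e^{1-5HB}\le\rho$.

**Second recruiting update.** Let $\bar p$ be uniform on $\mathcal A$, and put $\bar A=\sum_a\bar p_ac_a\ge1/N$. We have

$$\|p_g-\bar p\|_1\le2\rho+e^{2\alpha_1}-1\le4\alpha_1.$$

By (4), $A\ge1/(2N)$, so Lemma 3 applies again. Moreover,

$$\left|\frac{p_{ga}c_a}{A}-\frac{\bar p_ac_a}{\bar A}\right|\le\frac{2\|p_g-\bar p\|_1}{\bar A}\le8N\alpha_1.$$

The batch-averaged derivative is thus within $13N\alpha_1$ of

$$\Gamma'_a=\frac1{|S|}\sum_{x\in S}\bar p_a\left(\frac{c_a(x)}{\bar A(x)}-1\right).$$

By (4), the new logit is within $\alpha_1+13N\eta\alpha_1\le1/20$ of $\eta(\Gamma_a+\Gamma'_a)$.

Now $\Gamma'_a$ vanishes off $\mathcal A$ and has a common nonnegative value on $\mathcal V_g$. A key in $\mathcal A\setminus\mathcal V_g$ is ready by layer $L$, because it had $c_a=1$ on some sample. It is therefore incorrect somewhere on $\mathcal X$, and hence on the current batch. So its $\Gamma'_a$ is smaller than the common value by at least $1/(nN)$.

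**Persistence.** Allow for the later drift of at most $\alpha\le1/20$ per logit. The logits in $\mathcal V_g$ then stay within $1/5$ of each other and keep the margin (5) over all other scores. Each has probability at least $(1-\rho)e^{-1/5}/N\ge1/(2N)$. Head $g$ thus remains settled, which closes the induction.

At the end of a stage, Lemma 1 gives the slot contents, since $f_h\le L$. Also, $Y=1$ whenever the settled heads draw from their sets $\mathcal V_h$ and the idle heads draw the sink. Hence $P_s\ge1-4HNe^{-B}\ge1-e^{-B/2}$. □

## C Obstructions at small learning rates

Throughout this appendix $L=1$. By Lemma 2, an update adds $\eta(\bar\pi_{ha}-p_{ha})$ to $w_{ha}$, where the bar denotes the batch average. Summing over the non-sink keys shows that

$$\text{an update adds }\ \eta(p_{h0}-\bar\pi_{h0})\ \text{ to }\ \sum_{a\ne0}w_{ha}.\tag{6}$$

### C.1 Bounded confidence

**Lemma 4.** *Consider a head with $N'$ non-sink keys, sink score $b\ge0$ and zero initial logits. Put $m=\eta+1+\log(1+\eta T)$. Throughout training, each of its keys, including the sink, has probability at least $e^{-b-2N'm}/(N'+1)$.*

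*Proof.* Write $\lambda=\log(1+\eta T)$. In one update, a logit rises by at most $\eta$ and falls by at most $\eta p_a$.

Consider an interval during which the largest score, including the sink score, is always at least $c$. A logit below $c-\lambda$ has probability at most $1/(1+\eta T)$, so it loses at most $1$ in total while it is there. Hence each logit stays above

$$\min\{\text{its starting value},\ c-\lambda-\eta\}-1.$$

Taking $c=0$ shows that all logits are at least $-m$.

Next take a maximal interval during which the largest logit exceeds $c=b+\lambda$. At its start, all logits are at most $c+\eta$. By the preceding bound, each falls by at most $\lambda+2\eta+1\le2m$. The sink has probability at most $1/(1+\eta T)$, so by (6) the sum of the logits rises by at most $1$. No logit can therefore exceed

$$c+\eta+1+2(N'-1)m=b+(2N'-1)m.$$

All scores thus lie in an interval of length $b+2N'm$. □

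*Proof of Proposition 1.* If $x$ is all ones, then $P_s=1$. Otherwise, whatever the other heads draw, head 1 can produce the target by drawing either the sink or a negative coordinate. Lemma 4 gives $P_s\ge e^{-B-2dm}/(d+1)$.

Since $\pi_{ha}\le p_{ha}/P_s$, a logit of a head $h\ge k$ gains in total at most

$$\eta T\,e^{1-kB}(d+1)e^{B+2dm}\le e^{4dm-(k-1)B}\le1$$

from the updates at which it is at most $1$. So it never exceeds $1$. Except with probability $3Hde^{-kB}$, the random program then has fewer than $k$ non-sink keys. Such a program computes a parity other than the target, and it is right on half of the inputs. □

### C.2 The hard chain

For $r\in[R]$, let *epoch $r$* consist of steps $4^{r-1},\dots,4^r-1$. Its first step is the *opening* step and the others are *ordinary*. The library has a true operation $t_s$ for every step and a *decoy* $t'_s$ for every ordinary step.

Let $\Sigma=\{0,\dots,k,\bot\}$ and $z_0=0$. The input is a single token. We give $R+2$ distinct tokens the names $\mathsf{count},\mathsf{test},\mathsf{gate}_1,\dots,\mathsf{gate}_R$. The operations act as follows, and they fix the state in all cases not listed. In particular, $\bot$ is absorbing.

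- On $\mathsf{count}$, both $t_s$ and $t'_s$ send $s-1$ to $s$ and send all other states to $\bot$.
- On $\mathsf{test}$, each decoy sends all states to $\bot$.
- On $\mathsf{gate}_r$, the opening operation of epoch $r$ sends $0$ to $1$. The other true operations of epoch $r$ send $0$ to $\bot$.

The chain applies $t_1,\dots,t_k$. So $z_s=s$ on $\mathsf{count}$ and $z_s=0$ on $\mathsf{test}$. On $\mathsf{gate}_r$, the token is $0$ before epoch $r$ and $1$ from then on.

The training set has one copy of $\mathsf{test}$ and $k$ copies of every other named input. Write $n=1+k(R+1)$ and $\mu=k/n\ge1/(R+2)$.

### C.3 Proof of Theorem 2

Let $\tau_r$ be the training time at the end of epoch $r$. We may assume $\eta T\le k^R$, since otherwise the bound holds.

**Step 1: the updates have small total square.** Lemma 4 applies with $m\le k$ and $N'\le2k$. Since $H\ge k$, some program produces each stage's targets. Therefore

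$$0\le\mathcal L_s\le H(\max_hb_h+5k^2).$$

The loss is a sum of softmax log-normalizers, whose Hessian has norm at most one, minus a convex function. Each update thus lowers it by at least $\eta\|\nabla\mathcal L_s\|^2/2$. Summing over the $k$ stages and using the bound on $\eta$,

$$\sum_{\text{updates}}\eta^2\|\nabla\mathcal L_s\|^2\le\frac12.\tag{7}$$

**Step 2: odds accumulate evidence.** Fix a head $h$ and an ordinary step of epoch $r$, with true key $t$ and decoy $t'$. Put $X_a=e^{b_h-w_{ha}}$ and $\Delta=X_t-X_{t'}$. The head prefers $t$ to $t'$ exactly when $\Delta<0$.

Let $P^a(x)$ be the probability of the current target when $J_h$ is forced to be $a$, and let $P(x)$ be the unforced probability. Define

$$g_a=X_a(\bar\pi_{ha}-p_{ha})=\frac1n\sum_xp_{h0}\frac{P^a(x)}{P(x)}-p_{h0}.$$

We compare $t$ and $t'$ on each input.

- On $\mathsf{count}$ and on $\mathsf{gate}_{r'}$ with $r'\ne r$, they act identically.
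- On $\mathsf{test}$, we have $P^{t'}=0$ and $p_{h0}P^t/P=\pi_{h0}\le1$.
- On $\mathsf{gate}_r$, the key $t$ either agrees with $t'$ or leads to $\bot$, so $P^{t'}\ge P^t$. Before epoch $r$, a program succeeds there exactly when it avoids all true operations of epoch $r$. In those stages $P^t=0$ and $P^{t'}\ge P$.

Consequently,

$$g_{t'}-g_t\ge\mu\,p_{h0}\,\mathbf 1\{\text{before epoch }r\}-1/n.\tag{8}$$

An update sends $X_a$ to $F(X_a,g_a)$, where $F(X,g)=Xe^{-y}$ and $y=\eta g/X$. The partial derivatives are $F_X=(1+y)e^{-y}\in[1-y^2,1]$ and $F_g=-\eta e^{-y}$. Along the segment from $(X_{t'},g_{t'})$ to $(X_t,g_t)$, the ratio $y$ stays between its endpoint values. Hence $|y|\le\eta\min\{1,\|\nabla\mathcal L_s\|\}$ there. Integrating along the segment,

$$\Delta^+=\beta_1\Delta+\beta_2\,\eta\,(g_{t'}-g_t),\qquad\beta_1\in\bigl[1-\eta^2\|\nabla\mathcal L_s\|^2,\,1\bigr],\quad\beta_2\in[\tfrac12,2].$$

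By (7), every product of the factors $\beta_1$ lies in $[1/2,1]$. Initially $\Delta=0$. By (8), at the end of epoch $r$,

$$\Delta\ge\frac\mu4\sum_{\text{before epoch }r}\eta\,p_{h0}-\frac{2\tau_r}n.\tag{9}$$

**Step 3: many heads must overcome their decoys.** At the end of epoch $r$, let $\mathcal H$ be the set of heads that strictly prefer $t_s$ to $t'_s$ for some ordinary step $s$ of that epoch.

Success on $\mathsf{test}$ means that no head draws a decoy. Since this has probability at least $0.9$, the decoy probabilities of all heads sum to at most $-\log0.9<0.11$. So a decoy is drawn with probability below $0.11$. Likewise, with probability below $0.11$, some head outside $\mathcal H$ draws an ordinary true key of epoch $r$.

The program succeeds on $\mathsf{count}$ with probability at least $0.9$, so some successful program avoids both events. That program draws every ordinary true key of epoch $r$, each from a different head in $\mathcal H$. Hence

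$$|\mathcal H|\ge3\cdot4^{r-1}-1\ge2\cdot4^{r-1}.$$

**Step 4: one of these heads was idle for a long time.** Let $r\ge2$. Before epoch $r$, a program that succeeds on $\mathsf{count}$ has fewer than $4^{r-1}\le|\mathcal H|/2$ non-sink keys. The average of $\pi_{h0}(\mathsf{count})$ over $h\in\mathcal H$ is then at least $1/2$ at each of those updates. So some $h\in\mathcal H$ satisfies

$$\sum_{\text{before epoch }r}\eta\,\bar\pi_{h0}\ge\mu\tau_{r-1}/2.$$

An update sends a logit $w$ to at least $w-\eta\min\{1,e^{w-b_h}\}$, which is nondecreasing in $w$ because $\eta\le1$. By induction, all logits of head $h$ are at least $-\tau e^{-b_h}$ at training time $\tau$. At the end of epoch $r-1$, their sum is thus at least $-2\tau_{r-1}/k$. This is at least $-\mu\tau_{r-1}/4$, since $k\ge8(R+2)$. Now (6) gives

$$\sum_{\text{before epoch }r}\eta\,p_{h0}\ge\mu\tau_{r-1}/4.$$

This head has $\Delta<0$ for some ordinary step of epoch $r$. By (9),

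$$\tau_r>\frac{n\mu^2}{32}\,\tau_{r-1}\ge\frac{k}{32(R+2)}\,\tau_{r-1}.$$

**Step 5: the first epoch.** Suppose $\tau_1<1/2$. Then all logits lie in $[-1/2,1/2]$ at the end of epoch 1, so $t_2$ is at most $e$ times as likely as $t'_2$ in each head. It is therefore drawn with probability at most $0.11e<0.3$. But success on $\mathsf{count}$ without a decoy requires $t_2$, and that event has probability at least $0.79$. Hence $\tau_1\ge1/2$. Iterating Step 4 proves the theorem. □

## D Proof for numbered chains

Identify the non-sink keys of head $s$ with instructions for step $s$, with slot $j$ standing for $z_j$. Call a key *valid* if it is correct on $\mathcal X$ and has $\mathrm{rd}(a)\le L$. Recursively, let $t_s$ be the valid key of lowest rank, and set $\mathcal V_s=\{t_s\}$.

As in Appendix B.1, induction shows that $t_s$ exists and that $f_s\le\lambda_s$. Indeed, the true key has ready time at most $\lambda_s$, and ready times are nondecreasing in rank.

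Set $\kappa'=100KH^2N^2e^{-M}$ and $\alpha'=2\eta T\kappa'$. For large $C$, we have $\alpha'\le\nu/8$ and $Ne^{-M}<\theta/H$. Call head $j$ *locked* if

$$w_{jt_j}\ge b_j+\log(2H/\xi),\qquad w_{jt_j}-w_{ja}\ge M\quad(a\ne0,t_j).\tag{10}$$

Locked heads satisfy conditions 2 and 3 of Lemma 1.

In stage $s$, abbreviate $t=t_s$, $w_a=w_{sa}$, $p_a=p_{sa}$, and $q_a=p_a/(1-p_0)$ for $a\ne0$. Let $c_a(x)$ indicate that $a$ is ready by layer $L$ and correct at $x$. Put $A=\sum_{a\ne0}q_ac_a$.

**Lemma 5 (Numbered gradient).** *In stage $s$, suppose that the earlier heads are locked, the later heads are idle, $w_t\ge-1$, and $q_t\ge1/(2N)$. For $x\in\mathcal X$, the derivative $\partial\log P_s/\partial w_{ha}$ is within $\kappa'$ of*

$$\mathbf 1\{a=t_h\}-p_{ha}\quad(h<s),\qquad q_ac_a/A-p_a\quad(h=s),\qquad-p_{ha}\quad(h>s).$$

*Proof.* Let $F$ be the event that exactly $s$ keys are non-sink. Let $F_0\subseteq F$ be the event that these are the first $s$ keys. Let $E\subseteq F_0$ also require $J_h=t_h$ for all $h<s$.

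The odds $(1-p_{h0})/p_{h0}$ are at least $e^{-1-sB}$ for $h\le s$ and at most $Ne^{1-(s+1)B}$ for $h>s$. Any other set of $s$ heads arises by exchanging $i\ge1$ of the first $s$ heads for later ones. Therefore

$$\frac{\Pr(F\setminus F_0)}{\Pr(F_0)}\le\sum_{i\ge1}(8H^2Ne^{-B})^i\le16H^2Ne^{-B}.$$

Also, $\Pr(E^c\mid F_0)\le HNe^{-M}$. Together these give $\Pr(F\setminus E)\le17H^2Ne^{-M}\Pr(F_0)$.

On $E$, Lemma 1 gives $Y=c_{J_s}$ and $\partial Y=0$. Hence $P_s\ge\Pr(E)A\ge\Pr(F_0)/(4N)$. The displayed expressions are the posterior conditioned on $E$, minus the prior. Since $Y$ vanishes identically off $F$, Lemma 2 bounds the error by $(1+K)\Pr(F\setminus E)/P_s\le\kappa'$. □

*Proof of Theorem 3.* We show by induction on updates that the hypotheses of Lemma 5 hold throughout training.

**The other heads.** By Lemma 5, each logit of a head moves by at most $\alpha'$ before that head's stage, so the head stays idle. After its stage, each inequality in (10) loses at most $\alpha'<1$ in total. It suffices to show that head $s$ meets the hypotheses during stage $s$ and ends the stage satisfying (10) with one unit to spare.

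**The gaps grow.** Put $\Delta_a=w_t-w_a$ for $a\ne0,t$. We maintain

$$\Delta_a\ge\nu/2\ \text{ for valid }a,\qquad\Delta_a\ge-\nu N\ \text{ for all }a,\qquad w_t\ge-1.\tag{11}$$

At the start of the stage, these hold with slack at least $\nu/4$. They imply $q_t\ge1/(2N)$.

Let $G_a$ be the batch average of $c_a/A$. Then $1\le G_t\le2N$. Valid keys have $G_a=G_t$. Invalid keys have $G_a\le G_t-1/n$, because the batch represents $\mathcal X$. Up to an error $\eta\kappa'$, an update adds $\eta q_a(G_a-1+p_0)$ to $w_a$. So, up to an error $2\eta\kappa'$, it adds $\eta\Omega_a$ to $\Delta_a$, where

$$\Omega_a=(q_t-q_a)(G_t-1+p_0)+q_a(G_t-G_a).$$

If $\Delta_a\ge\nu/2$, then $q_t-q_a\ge\nu/(8N)$, and so $\Omega_a\ge\nu p_0/(8N)$. Otherwise $a$ is invalid, $q_a\ge1/(4N)$, and $q_t-q_a\ge-\nu Nq_a$. In that case,

$$\Omega_a\ge q_a\bigl(1/n-2\nu N^2\bigr)\ge1/(8nN).$$

In both cases,

$$\Omega_a\ge\nu p_0/(8N).\tag{12}$$

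Likewise, $w_t$ gains at least $\eta p_0/(2N)-\eta\kappa'$ per update. The errors total at most $\alpha'\le\nu/8$, so (11) persists.

**The head leaves the sink.** Put $\Lambda=sB+\log(2H/\xi)+2$. While $w_t\le\Lambda$, all logits are at most $\Lambda+1/8$, and so $p_0\ge\xi/(18NH)$. Hence $w_t$ exceeds $\Lambda$ by the time the stage has lasted

$$36N^2H(\Lambda+2)/\xi\le64N^2H^2B/\xi.$$

It then stays above $\Lambda-1$. This is the first inequality of (10) with one unit to spare.

**The other keys are eliminated on the way.** We have $p_0\ge1/2$ as long as all logits are at most $B-\log N$. A logit gains at most $\eta(1+\kappa')$ per update. The updates made until $p_0$ first drops below $1/2$ therefore account for training time at least $B/2$. By (12), they add at least $\nu B/(32N)=2M$ to every gap, before errors. All gaps thus end the stage at least $2M-1\ge M+1$. This closes the induction.

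At the end of stage $s$, take any input at which $t_1,\dots,t_s$ are correct. Lemma 1 gives the slot contents. The program $(t_1,\dots,t_s,0,\dots,0)$ succeeds, and its probability is at least

$$1-\xi/2-HNe^{-M}-3HNe^{-B}\ge1-\xi.\qquad\square$$
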